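\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm,latexsym}
\usepackage[left=1in,right=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad\hfill$\Box$\vspace{2ex}}
\numberwithin{equation}{section}

\def\bR{\mathbb R}
\def\bN{\mathbb N}
\def\bZ{\mathbb Z}
\def\bA{\mathbb A}
\def\bK{{\bf K}}
\def\bx{{\bf x}}
\def\cB{{\cal B}}
\def\cS{{\cal S}}
\newcommand{\va}{\bm a}
\newcommand{\vb}{\bm b}
\newcommand{\vc}{\bm c}
\newcommand{\ve}{\bm e}
\newcommand{\vp}{\bm p}
\newcommand{\vu}{\bm u}
\newcommand{\vv}{\bm v}
\newcommand{\vw}{\bm w}
\newcommand{\one}{\bm 1}
\newcommand{\zero}{\bm 0}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\bf Sparsity of $\ell^1$ Multi-task Learning with the Brownian Motion Kernel Survives Two Tasks but Not Three}
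\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vector-valued reproducing kernel Banach spaces with the $\ell^1$ norm are designed to give sparse solutions in multi-task learning. We determine how much sparsity they guarantee in a favorable setting. The kernel is the Brownian motion kernel times a positive definite coupling matrix, the loss is the square loss, and the labels are noiseless values at $m$ points of a target with $s$ centers. For at most two tasks, the solution has at most $34s+32$ centers, for all sampling points, couplings and regularization parameters. For $d\ge3$ tasks there is no bound in terms of $s$. With an arbitrarily weak positive coupling and geometrically graded points, a target with two centers can make all $md$ coefficients nonzero for every small regularization parameter. On equally spaced points, three tasks give at most $O((s+1)\log m)$ centers for each fixed coupling, and the order $\log m$ is attained with $s\le4$ for couplings arbitrarily close to the identity. With four or more tasks and suitable couplings, every one of these points can be a center, again with $s\le4$.
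\end{abstract}

\section{Introduction}

Reproducing kernel Banach spaces (RKBSs) with the $\ell^1$ norm were introduced in \cite{SZH13} to bring the sparsity of the lasso to kernel methods. Lin, Song and Zhang \cite{LSZ} extended them to vector-valued functions in order to learn several tasks at once. The aim of this paper is to find the limits of the sparsity that their model can guarantee. We do so for the Brownian motion kernel, where the answer turns out to depend on the number of tasks.

The main theorem of \cite{LSZ} characterizes the multi-task kernels for which a regularization network always has a minimizer centered at the sampling points. Its examples are products of a scalar kernel and a positive definite matrix $\bA$, the usual way of coupling tasks \cite{ARL12,EMP05}. The Brownian motion kernel $\min\{x,x'\}$ is the new scalar example found there. Later work treats group lasso norms \cite{CZZ19} and $\ell^p$ norms \cite{WSZ26}. The evidence for sparsity in \cite{LSZ} is numerical. In one experiment, noisy labels for three tasks are generated from five bivariate exponential kernel functions, and few coefficients of the solution are found to be nonzero.

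The theoretical results known to us do not say whether a sparse target must lead to a sparse solution. With $m$ sampling points and $d$ tasks, representer theorems for convex regularizers \cite{Boyer19,FJ75,UFW17} allow $md$ nonzero coefficients, as many as in a Hilbert space. The bound on the number of variables selected by the lasso in \cite{BRT09} is proportional to the sparsity of the target. However, it involves restricted eigenvalues, which degenerate as sampling points approach each other. Duval and Peyr\'e \cite{DP17} showed that the lasso on a thin grid selects at most two grid points per spike, but they need a smooth kernel, a non-degenerate certificate and a small regularization parameter. For one task, the model considered here is essentially linear trend filtering \cite{KKBG09,MvdG97}.

We study the square loss with noiseless labels from a target $f^*$ with $s$ centers. Let $f_\lambda$ be the solution centered at the sampling points, for the regularization parameter $\lambda$. We prove the following.
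\begin{itemize}
\item For $d\le2$, $f_\lambda$ has at most $34s+32$ centers, with no condition on $\bA$, $\lambda$ or the points (Theorem \ref{thm:two}).
\item For $d\ge3$ and $\bA=I+\theta\one\one^\top$ with any $\theta>0$, there are geometrically graded points and a target with two centers for which all $md$ coefficients of $f_\lambda$ are nonzero whenever $\lambda$ is small (Theorem \ref{thm:full}). Thus the general bound $md$ is attained.
\item For $d=3$ and equally spaced points, $f_\lambda$ has at most $C_\bA(s+1)\log m$ centers (Theorem \ref{thm:three}). The order $\log m$ is attained with $s\le4$ for suitable $\bA$ (Theorem \ref{thm:log}).
\item For $d\ge4$ and suitable $\bA$, all $m$ equally spaced points can be centers of $f_\lambda$, with $s\le4$ (Theorem \ref{thm:four}).
\item Suppose that $f^*$ and $\lambda/m$ are fixed as $m\to\infty$. The number of centers stays bounded for $d\le3$ (Theorems \ref{thm:two} and \ref{thm:three}). For $d\ge4$ and suitable $\bA$ and $f^*$, it tends to infinity on equidistributed points (Theorem \ref{thm:fixed}).
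\end{itemize}
In every example $\bA$ is independent of $m$ and may be taken arbitrarily close to the identity. The extra coefficients in the examples decay geometrically. Our lower bounds therefore concern exact zeros, which is the notion of sparsity used in \cite{LSZ}. They do not rule out good sparse approximations of $f_\lambda$.

The proofs use the standard dual certificate of the lasso. Here it solves a fourth order obstacle problem in the cube $[-1,1]^d$, and the centers are points where it touches the boundary. The upper bounds rest on counting sign changes of differences, a classical device of spline theory \cite{Karlin68}, which we carry out for coupled sequences. The self-similar examples are inspired by the chattering trajectories of Fuller \cite{Fuller60} and Robbins \cite{Robbins80} in optimal control. Robbins' example has a scalar state constraint of third order. Our constraints are of second order, and the repeated contacts are caused by the coupling.

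The paper is organized as follows. Section \ref{sec:model} describes the model and its certificate. Upper bounds for two and three tasks are proved in Section \ref{sec:upper}. Section \ref{sec:examples} presents the examples with many centers, and Section \ref{sec:fixed} treats a target that does not depend on the sample.

\section{Regularization Networks and Dual Certificates}\label{sec:model}

Throughout, $X=(0,1)$, $K(x,x')=\min\{x,x'\}$, and $\bA$ is a symmetric positive definite $d\times d$ matrix. We put
$$
\bK:=K\bA,\qquad M:=\bA^2,\qquad \bN_m:=\{1,\dots,m\}.
$$
The space $\cB_\bK$ of \cite{LSZ} consists of the functions $f=\sum_{t\in X}\bK(t,\cdot)\vb_t$, $\vb_t\in\bR^d$, with finite norm $\|f\|_{\cB_\bK}:=\sum_t\|\vb_t\|_1$. This representation is unique \cite[Theorems 4.1 and 4.3]{LSZ}. The points $t$ with $\vb_t\ne\zero$ are the {\it centers} of $f$, and $\nu(f)$ denotes their number.

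Fix sampling points $\bx=\{x_1<\dots<x_m\}\subseteq X$, a target $f^*\in\cB_\bK$ with $\nu(f^*)=s<\infty$, and $\lambda>0$. The regularization network is
\begin{equation}\label{eq:network}
\min_{f\in\cB_\bK}\ \sum_{j=1}^m\|f(x_j)-f^*(x_j)\|_2^2+\lambda\|f\|_{\cB_\bK}.
\end{equation}
Let $\cS^\bx$ be the space of functions whose centers lie in $\bx$. On $\bx$, the function $K(t,\cdot)$ agrees with $(t/x_1)K(x_1,\cdot)$ if $t\le x_1$, with $K(x_m,\cdot)$ if $t\ge x_m$, and with a convex combination of $K(x_j,\cdot)$ and $K(x_{j+1},\cdot)$ if $x_j\le t\le x_{j+1}$. The matrix $G:=[K(x_i,x_j)]$ is nonsingular. Hence each $g\in\cB_\bK$ agrees on $\bx$ with a unique $\Pi g\in\cS^\bx$. We have $\|\Pi g\|_{\cB_\bK}\le\|g\|_{\cB_\bK}$, and each center of $g$ contributes to at most two consecutive coefficient vectors of $\Pi g$.

It follows that (\ref{eq:network}) has exactly one minimizer $f_\lambda$ in $\cS^\bx$. We write
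$$
f_\lambda=\sum_{j=1}^m\bK(x_j,\cdot)\vc(j),\qquad \Pi f^*=\sum_{j=1}^m\bK(x_j,\cdot)\vc^*(j).
$$
By strict convexity of the loss, every minimizer $g\in\cB_\bK$ satisfies $\Pi g=f_\lambda$, so $\nu(g)\ge\nu(f_\lambda)/2$. Up to this factor, our lower bounds apply to all minimizers. They also persist under sufficiently small perturbations of the labels, on which $\vc$ depends continuously.

Set $x_0:=0$, $x_{m+1}:=1$ and $h_j:=x_{j+1}-x_j$. We extend any sequence $v$ on $\bN_m$ by $v(0):=0$ and $v(m+1):=v(m)$, and define
$$
Dv(j):=\frac{v(j+1)-v(j)}{h_j}\quad(0\le j\le m),\qquad Lv(j):=Dv(j-1)-Dv(j)\quad(j\in\bN_m).
$$
Direct multiplication shows that $L=G^{-1}$. These operators act on vector-valued sequences componentwise, and $v_k$ denotes the $k$-th component of $\vv$. We call sequences $\vp$ and $\vc$ {\it compatible} if $\vp$ takes values in $[-1,1]^d$ and $p_k(j)=\sgn c_k(j)$ whenever $c_k(j)\neq0$.

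\begin{lemma}\label{lem:KKT}
A sequence $\vc$ is the coefficient sequence of $f_\lambda$ if and only if there is a sequence $\vp$ compatible with $\vc$ such that
\begin{equation}\label{eq:KKT}
L^2\vp(j)=\frac2\lambda M\big(\vc^*(j)-\vc(j)\big),\qquad j\in\bN_m.
\end{equation}
\end{lemma}
\begin{proof}
On $\cS^\bx$ the objective equals $\sum_j\|\bA\,G(\vc-\vc^*)(j)\|_2^2+\lambda\sum_j\|\vc(j)\|_1$. The subgradients of the last sum are the compatible sequences $\vp$. So the optimality condition is $2MG^2(\vc-\vc^*)+\lambda\vp=\zero$, which is (\ref{eq:KKT}).
\end{proof}

We call $\vp$ the {\it certificate}. Changing the signs of some tasks in $\vp$, $\vc$ and $\vc^*$ amounts to changing the signs of the corresponding rows and columns of $\bA$ and $M$. We use this symmetry freely.

By equally spaced points we mean $x_j=jh$ with $h=1/(m+1)$. For such points,
\begin{equation}\label{eq:uniform}
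L^2v(j)=h^{-2}\Delta^4v(j),\qquad 3\le j\le m-2,
\end{equation}
where $\Delta^2v(j):=v(j+1)-2v(j)+v(j-1)$ and $\Delta^4:=\Delta^2\Delta^2$.

\section{Sparsity Theorems}\label{sec:upper}

After removing at most $2s$ indices, $\bN_m$ splits into at most $s+1$ intervals on which $\vc^*$ vanishes. We shall bound the number of centers in each of them.

\begin{definition}[Free Pair]
Let $J\subseteq\bN_m$ be an interval of integers and $M$ a symmetric positive definite matrix. Sequences $\vp:\bN_m\to[-1,1]^d$ and $\vc:J\to\bR^d$ form a free pair on $J$ with matrix $M$ if they are compatible on $J$ and $L^2\vp=-M\vc$ on $J$. An index $j\in J$ is active if $\vc(j)\ne\zero$. A block of task $k$ with sign $\sigma\in\{-1,1\}$ is a maximal subinterval of $J$ on which $p_k=\sigma$.
\end{definition}

By Lemma \ref{lem:KKT}, the certificate and $2\vc/\lambda$ form a free pair on each of the intervals above. For a free pair we set $\vw:=L\vp$ and $\vu:=D\vw$. Then
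\begin{equation}\label{eq:jump}
\vu(j)-\vu(j-1)=M\vc(j),\qquad j\in J.
\end{equation}
An index $j$ is {\it deep} in a block of task $k$ if $j-2,\dots,j+2$ all belong to that block. In this case $L^2p_k(j)=0$. Each block has at most four indices that are not deep.

\begin{lemma}\label{lem:count}
The number of active indices of a free pair is at most four times the total number of blocks.
\end{lemma}
\begin{proof}
If $j$ is active then $\vc(j)^\top M\vc(j)>0$. So there is a task $k$ with $c_k(j)\ne0$ and $L^2p_k(j)\ne0$. Thus $j$ lies in a block of task $k$ and is not deep in it.
\end{proof}

\begin{lemma}\label{lem:marks}
Let $B_1<B_2$ be consecutive blocks of task $k$, with signs $\sigma_1$ and $\sigma_2$. There are integers $B_1^+$ and $B_2^-$ such that
$$
\max B_1\le B_1^+\le B_2^-<\min B_2,\qquad \sigma_1u_k(B_1^+)<0,\qquad \sigma_2u_k(B_2^-)>0.
$$
\end{lemma}
\begin{proof}
Assume $\sigma_1=1$, and put $i:=\max B_1$ and $i':=\min B_2$. Since $Dp_k(i-1)\ge0>Dp_k(i)$, we have $w_k(i)>0$. Similarly $\sigma_2w_k(i')>0$.

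If $\sigma_2=-1$, then $w_k(i')<0<w_k(i)$. So $u_k=Dw_k$ is negative at some integer in $[i,i')$, and we take it as both $B_1^+$ and $B_2^-$.

If $\sigma_2=1$, then $Dp_k(i)<0<Dp_k(i'-1)$, so $w_k(l)<0$ for some $i<l<i'$. Hence $u_k$ is negative somewhere in $[i,l)$ and positive somewhere in $[l,i')$.
\end{proof}

Fix these integers. A block $B$ is {\it inner} if it is neither the first nor the last block of its task. Both $B^-$ and $B^+$ are then defined, and we call $W(B):=\{j:B^-<j\le B^+\}$ the {\it window} of $B$. The window contains $B$ and meets no other block of the same task. Therefore, for an inner block of task $k$ with sign $\sigma$,
\begin{equation}\label{eq:window}
\sigma c_k\ge0\ \mbox{ on }W(B),\qquad\mbox{while}\qquad \sigma u_k(B^-)>0>\sigma u_k(B^+).
\end{equation}
By (\ref{eq:jump}), this decrease of $\sigma u_k$ must be caused by another task.

\subsection{Two Tasks}

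\begin{lemma}\label{lem:two}
A free pair with $d=2$ has at most four blocks of each task, and hence at most $32$ active indices.
\end{lemma}
\begin{proof}
We may assume $M_{12}\le0$, so that $M^{-1}$ has nonnegative entries. We argue for positive blocks. Negative blocks are handled by passing to $(-\vp,-\vc)$, and the two tasks may be interchanged.

{\it Step 1.} Let $B$ be a positive inner block of task 1, and let $n\in J$. We claim:
\begin{itemize}
\item[(i)] if $n\ge B^+$ and $c_2\ge0$ on $(B^+,n]$, then $u_1(n)<0$ and $u_2(B^+)\le u_2(n)$;
\item[(ii)] if $n\le B^-$ and $c_2\ge0$ on $(n,B^-]$, then $u_2(n)\le u_2(B^-)$.
\end{itemize}
By (\ref{eq:jump}), at an index with $c_1\le0\le c_2$ the sequence $u_1$ does not increase and $u_2$ does not decrease. So it suffices to show that $c_1\le0$ on the interval in question.

For (i), suppose that $j$ is the first index in $(B^+,n]$ with $c_1(j)>0$. Then $u_1\le u_1(B^+)<0$ on $[B^+,j-1]$. But $j$ lies in a later positive block $\tilde B$, and $\tilde B^-\in[B^+,j-1]$ satisfies $u_1(\tilde B^-)>0$. This is a contradiction.

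For (ii), suppose that $j$ is the last index in $(n,B^-]$ with $c_1(j)>0$. Then $u_1\ge u_1(B^-)>0$ on $[j,B^-]$. But $j$ lies in an earlier positive block $\tilde B$, and $\tilde B^+\in[j,B^-]$ satisfies $u_1(\tilde B^+)<0$. This is again a contradiction.

{\it Step 2.} Let $B_1$ and $B_2$ be positive inner blocks of tasks 1 and 2. We show that their windows are disjoint. Otherwise
$$
\alpha:=\max\{B_1^-,B_2^-\}<\beta:=\min\{B_1^+,B_2^+\}.
$$
If $\beta=B_1^+$, then $u_1(\beta)<0$, and (i) with $n=B_2^+$ gives $u_2(\beta)\le u_2(B_2^+)<0$. The case $\beta=B_2^+$ is symmetric. So both components of $\vu(\beta)$ are negative. In the same way, (ii) shows that both components of $\vu(\alpha)$ are positive.

Put $\va:=M^{-1}\vu$. Then $a_1(\alpha)>0>a_1(\beta)$. On the other hand, (\ref{eq:jump}) and (\ref{eq:window}) give $a_1(\beta)-a_1(\alpha)=\sum_{\alpha<j\le\beta}c_1(j)\ge0$, a contradiction.

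{\it Step 3.} Let $B$ be an inner block of task 1 with sign $\sigma$. By (\ref{eq:jump}) and (\ref{eq:window}), some $j\in W(B)$ has $\sigma c_2(j)>0$. Assign to $B$ the block of task 2 that contains $j$. That block has sign $\sigma$, so by Step 2 it is not inner.

This assignment is injective. Indeed, suppose that $B<\tilde B$ are assigned the same block, and say that all three blocks are positive. Then $c_2\ge0$ on $(B^+,\tilde B^-]$. Now (i) gives $u_1(\tilde B^-)<0$, contrary to (\ref{eq:window}).

Task 2 has at most two blocks that are not inner. So task 1 has at most two inner blocks, and at most four blocks in all. The same holds for task 2, and Lemma \ref{lem:count} completes the proof.
\end{proof}

\begin{theorem}\label{thm:two}
Let $d\le2$. For every $\bA$, all sampling points, every $\lambda>0$ and every target with $s$ centers,
$$
\nu(f_\lambda)\le34s+32.
$$
\end{theorem}
\begin{proof}
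If $d=1$, add an uncoupled second task with zero labels. Lemma \ref{lem:two} then gives $\nu(f_\lambda)\le2s+32(s+1)$.
\end{proof}

The order $s$ cannot be improved. If $f^*\in\cS^\bx$, then $\vc\to\vc^*$ as $\lambda\to0$, so $\nu(f_\lambda)\ge s$ for small $\lambda$.

\subsection{Three Tasks}

With three tasks, many centers can occur only if the certificate crosses the cube many times. We measure this by its variation
$$
V(J):=\frac12\sum_{k=1}^d\ \sum_{j,\,j+1\in J}|p_k(j+1)-p_k(j)|.
$$

\begin{lemma}\label{lem:three}
A free pair on $J$ with $d=3$ has at most $168(1+V(J))$ active indices.
\end{lemma}
\begin{proof}
Cut $J$ just before every block whose sign differs from that of the preceding block of the same task. There are at most $V(J)$ cuts. On each piece, all blocks of a given task have the same sign. It therefore suffices to prove the bound $168$ when all blocks are positive, in which case $\vc\ge\zero$.

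Two of the three numbers $M_{12},M_{13},M_{23}$ are both nonnegative or both nonpositive. After relabeling, these are $M_{13}$ and $M_{23}$. If they are nonnegative, then $u_3$ is nondecreasing by (\ref{eq:jump}), so task 3 has no inner block by (\ref{eq:window}). If they are nonpositive, then $u_3$ is nonincreasing between consecutive blocks of task 3, so task 3 has at most one block by Lemma \ref{lem:marks}. In either case it has at most two blocks.

Discard the at most $8$ indices of these blocks that are not deep. At most five intervals remain. On those outside the blocks we have $c_3=0$. On those inside we have $(M\vc)_3=0$. In both cases $\vc(j)\ne\zero$ implies $(c_1(j),c_2(j))\ne\zero$, and the first two tasks form a free pair. Its matrix is $[M_{kl}]_{k,l\le2}$ in the first case and the Schur complement $[M_{kl}-M_{k3}M_{3l}/M_{33}]_{k,l\le2}$ in the second. Both are positive definite. Lemma \ref{lem:two} gives at most $8+5\cdot32=168$ active indices.
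\end{proof}

The next lemma is a discrete inequality of Caccioppoli type. It holds for any number of tasks.

\begin{lemma}\label{lem:cacc}
For $m\ge2$ equally spaced points, every free pair satisfies $V(J)\le C\log m$, where $C$ depends only on $M$.
\end{lemma}
\begin{proof}
Removing the indices $1$ and $m$ changes $V(J)$ by at most $2d$. So let $J=[\alpha,\beta]\subseteq[2,m-1]$ with $\alpha<\beta$. We use the inner product $\langle\vv,\vv'\rangle:=\vv^\top M^{-1}\vv'$ with norm $|\cdot|$, and write $\nabla v(j):=v(j+1)-v(j)$. Note that $|\vp|\le C$.

Let $\rho(j):=(j-\alpha)(\beta-j)/(\beta-\alpha)$ on $J$ and $\rho:=0$ elsewhere. Put $\omega:=1+\rho$ and $\phi:=\rho^3$. Then $|\nabla\rho|\le1$, $|\nabla\phi|\le C\omega^2$ and $|\Delta^2\phi|\le C\omega$. Also $\rho(j)\ge\frac12\min\{j-\alpha,\beta-j\}$ on $J$, so $\omega\le2\rho$ at all but at most four indices of $J$. Define
$$
E_0:=\sum_{j\in J}\omega^{-1},\qquad E_1:=\sum_{j=\alpha-1}^{\beta}\omega|\nabla\vp|^2,\qquad E_2:=\sum_{j\in J}\omega^3|\Delta^2\vp|^2.
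$$
We have $1\le E_0\le C\log m$.

For $\alpha<j<\beta$, (\ref{eq:uniform}) and compatibility give $\langle\vp,\Delta^4\vp\rangle=-h^2\vp^\top\vc\le0$. Multiplying by $\phi$ and summing by parts, we get $\sum_J\langle\Delta^2(\phi\vp),\Delta^2\vp\rangle\le0$. We insert the product rule
$$
\Delta^2(\phi\vp)(j)=\phi(j)\Delta^2\vp(j)+\nabla\phi(j)\nabla\vp(j)+\nabla\phi(j-1)\nabla\vp(j-1)+\Delta^2\phi(j)\,\vp(j)
$$
and apply the Cauchy--Schwarz inequality. This yields $E_2\le C+C\sqrt{E_2}\,(\sqrt{E_1}+\sqrt{E_0})$, and so $E_2\le C(E_0+E_1)$.

Another summation by parts gives
$$
\sum_{j\in J}\rho|\nabla\vp|^2=-\sum_{j\in J}\big\langle\vp(j),\,\rho(j)\Delta^2\vp(j)+\nabla\rho(j-1)\nabla\vp(j-1)\big\rangle\le C\sqrt{E_0E_2}+C\sqrt{E_0E_1}.
$$
Hence $E_1\le C\sqrt{E_0(E_0+E_1)}$, which implies $E_1\le CE_0$. Finally, $V(J)\le C\sqrt{E_0E_1}\le C\log m$.
\end{proof}

\begin{theorem}\label{thm:three}
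Let $d=3$ and $\lambda>0$, and let $f^*$ have $s$ centers.
\begin{itemize}
\item[(a)] For $m\ge2$ equally spaced points, $\nu(f_\lambda)\le C_\bA(s+1)\log m$, where $C_\bA$ depends only on $\bA$.
\item[(b)] For arbitrary points, $\nu(f_\lambda)\le170s+168+504\,\|\bA\|_2\big(m\|f^*\|_{\cB_\bK}/\lambda\big)^{1/2}$.
\end{itemize}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:three}, $\nu(f_\lambda)\le2s+168(s+1)+168\sum_JV(J)$, where $J$ runs over at most $s+1$ disjoint intervals. Part (a) follows from Lemma \ref{lem:cacc}.

For (b), equation (\ref{eq:KKT}) gives $L\vp(j)=\frac2\lambda\bA(f^*-f_\lambda)(x_j)$. Comparing $f_\lambda$ with $f^*$ in (\ref{eq:network}) shows that $\sum_j\|(f^*-f_\lambda)(x_j)\|_2^2\le\lambda\|f^*\|_{\cB_\bK}$. Since $Dp_k(j)=\sum_{i>j}Lp_k(i)$, we obtain
$$
|Dp_k(j)|\le2\|\bA\|_2\big(m\|f^*\|_{\cB_\bK}/\lambda\big)^{1/2}.
$$
As $\sum_jh_j=1$, the sum $\sum_JV(J)$ is at most $3/2$ times this bound.
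\end{proof}

\section{Examples of Dense Solutions}\label{sec:examples}

We now construct certificates that touch the boundary of the cube many times. We denote by $\ve_k$ the coordinate vectors of $\bR^d$ and by $\one$ the vector of ones.

\subsection{Graded Sampling Points}

We shall use the following condition on the coupling.

\medskip
({\bf Cycle Condition}) After changing the signs of some tasks if necessary, $\bN_d$ can be partitioned into three nonempty sets with indicator vectors $\vv_0,\vv_1,\vv_2$ such that each $\bA^{-2}\vv_i$ is positive on the $i$-th set and negative outside it.
\medskip

It holds for $\bA=I+\theta\one\one^\top$ with any $d\ge3$ and any $\theta>0$. Indeed, $\bA^{-2}=I-\theta'\one\one^\top$ with $0<\theta'<1/d$, so every partition works. For $d=3$ it holds exactly when $(\bA^{-2})_{12}(\bA^{-2})_{13}(\bA^{-2})_{23}<0$, because then, and only then, sign changes make all three entries negative.

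\begin{theorem}\label{thm:full}
Suppose that $\bA$ satisfies the cycle condition. There are $r>1$ and sign vectors $\vp(1),\vp(2)\in\{-1,1\}^d$, depending only on $\bA$, with the following property. Let $m\ge3$, let
$$
x_{j+1}-x_j\ge r(x_j-x_{j-1}),\qquad 2\le j\le m-1,
$$
and let $f^*=\bK(x_1,\cdot)\vb_1+\bK(x_2,\cdot)\vb_2$ with $\sgn\vb_i=\vp(i)$. Then all $md$ coefficients of $f_\lambda$ are nonzero for every sufficiently small $\lambda>0$.
\end{theorem}
\begin{proof}
Read the subscripts of $\vv$ modulo $3$ and define $\vp(j):=(-1)^j(2\vv_{j+1}-\one)$ for $j\in\bN_m$. This sequence runs periodically through six vertices of the cube. Since $\vv_0+\vv_1+\vv_2=\one$, we have $\vp(j+1)-\vp(j)=2(-1)^j\vv_j$. The cycle condition then gives
\begin{equation}\label{eq:cycle}
\sgn\Big(M^{-1}\big(\vp(j-1)-\vp(j-2)\big)\Big)=(-1)^j(2\vv_{j-2}-\one)=\vp(j),\qquad 3\le j\le m.
\end{equation}

Let $3\le j\le m$. By the definition of $L$,
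$$
L^2\vp(j)=\frac{-D\vp(j-2)+2D\vp(j-1)-D\vp(j)}{h_{j-1}}+\frac{D\vp(j-1)-2D\vp(j)+D\vp(j+1)}{h_j},
$$
where the second fraction is absent for $j=m$. We have $\|D\vp(i)\|_\infty\le2/h_i$ for $1\le i<m$, and $D\vp(m)=\zero$. The grading of the points therefore implies
$$
-h_{j-2}h_{j-1}L^2\vp(j)=\vp(j-1)-\vp(j-2)+O(1/r),
$$
with an absolute implied constant. The vectors $M^{-1}\vv_i$ have no zero entries. By (\ref{eq:cycle}) we may thus choose $r$, depending only on $\bA$, so that $-M^{-1}L^2\vp(j)$ has sign pattern $\vp(j)$ for all $3\le j\le m$.

Put $\vc:=\vc^*-\frac\lambda2M^{-1}L^2\vp$. For $j\ge3$ we have $\vc^*(j)=\zero$, so $\sgn\vc(j)=\vp(j)$ for every $\lambda$. For $j=1,2$ the same holds when $\lambda$ is small, because $\vc^*(j)=\vb_j$. By Lemma \ref{lem:KKT}, $\vc$ is the coefficient sequence of $f_\lambda$.
\end{proof}

\subsection{Equally Spaced Sampling Points}

Both of the next examples are obtained from one observation.

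\begin{lemma}\label{lem:realize}
Let the points be equally spaced and $m\ge5$. Let $\vp,\tilde\vc$ be compatible sequences on $\bN_m$ with $\Delta^4\vp(j)=-M\tilde\vc(j)$ for $3\le j\le m-2$. Then for every $\lambda>0$ there is a target with at most four centers such that the coefficient sequence of $f_\lambda$ is a positive multiple of $\tilde\vc$.
\end{lemma}
\begin{proof}
Put $\vc:=\frac\lambda2h^{-2}\tilde\vc$ and $\vc^*:=\vc+\frac\lambda2M^{-1}L^2\vp$. By (\ref{eq:uniform}), $\vc^*$ vanishes outside $\{1,2,m-1,m\}$. Now apply Lemma \ref{lem:KKT}.
\end{proof}

We first show that the logarithm in Theorem \ref{thm:three}(a) is necessary.

\begin{theorem}\label{thm:log}
Let $d=3$. There are matrices $\bA$ arbitrarily close to $I$, each with constants $r>1$ and $C$, such that the following holds. For every $m\ge5$ and $\lambda>0$, some target with at most four centers gives $\nu(f_\lambda)\ge\log_rm-C$ on $m$ equally spaced points.
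\end{theorem}
\begin{proof}
Let $r$ be a large integer and $z:=1/r$. We take $M:=(1+\theta)I-\theta\one\one^\top$ and $\bA:=M^{1/2}$, where $\theta=z^2(1+O(z))$ is determined below. Task indices are read modulo $3$. Put $\epsilon_n:=(-1)^nM_{k,k+n}$, which does not depend on $k$. Then $\epsilon_{n+3}=-\epsilon_n$ and $(\epsilon_0,\epsilon_1,\epsilon_2)=(1,\theta,-\theta)$.

{\it Step 1: a self-similar cubic spline.} Define $F$ on $(0,\infty)$, up to an additive constant, by
$$
F'(t):=\frac12\sum_{n\in\bZ}\epsilon_nr^{-3n}(r^n-t)_+^2.
$$
Since $r^3F'(r^3t)=-F'(t)$, the constant can be chosen so that $F(r^3t)=-F(t)$. The quantity
$$
2F'(1)=\sum_{n\ge1}\epsilon_nz^n(1-z^n)^2=\theta\big(z+O(z^2)\big)-\big(z^3+O(z^6)\big)
$$
is affine in $\theta$. We choose $\theta$ to make it zero, so that $\theta=z^2(1+O(z))$. Then
$$
F''(1)=-\sum_{n\ge1}\epsilon_nz^{2n}(1-z^n)=-z^4(1+O(z))<0,
$$
and by self-similarity $F'(r^3)=0$ and $F''(r^3)>0$.

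Away from the knots, $F'''(t)=\sum_{r^n>t}\epsilon_nz^{3n}$. For large $r$ the first term determines the sign of this sum. Thus $F''$ increases on $[1,r]$ and decreases on $[r,r^3]$. It follows that $F''$ changes sign exactly once on $[1,r^3]$, from negative to positive. Since $F'$ vanishes at both ends, $F'<0$ on $(1,r^3)$.

Hence $F$ decreases strictly from $\gamma:=F(1)>0$ to $-\gamma$ on $[1,r^3]$. By self-similarity and $F''(1)<0$, there is $\kappa>0$ such that
\begin{equation}\label{eq:quadratic}
|F(t)|\le\gamma-\kappa(t-1)^2,\qquad r^{-3/2}\le t\le r^{3/2}.
\end{equation}

{\it Step 2: passing to the integers.} Let $g(v):=(v_+^3-v_+)/6$. On $\bZ$ we have $\Delta^2g(v)=v_+$, so $\Delta^4g$ equals $1$ at $0$ and vanishes elsewhere. Put $F_k(t):=F(t/r^k)$. For numbers $\eta_n=O(z^{2n})$ to be chosen, and integers $j\ge1$, define
$$
P_k(j):=F_k(j)-\frac16F_k''(j)-\sum_{n\ge1}\epsilon_{n-k}r^{-3n}\eta_n\,g(r^n-j).
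$$
Then $P_{k+3}=-P_k$. On a compact interval, $F_k(t)$ is a cubic polynomial minus finitely many terms $\epsilon_{n-k}r^{-3n}(r^n-t)_+^3/6$. Therefore, for $j\ge3$,
\begin{equation}\label{eq:D4P}
\Delta^4P_k(j)=\begin{cases}-\epsilon_{n-k}r^{-3n}(1+\eta_n),&j=r^n,\\ 0,&j\mbox{ is not a power of }r.\end{cases}
\end{equation}

We want $P_k(r^k)=\gamma$ for all $k\ge0$. Writing $\eta_n=z^{2n}\xi_n$, this becomes
$$
\sum_{i\ge1}\epsilon_iz^{2i}\omega_{k,i}\,\xi_{k+i}=-F''(1),\qquad \omega_{k,i}:=(1-z^i)^3-z^{2k+2i}(1-z^i)\in[0,1].
$$
For large $r$ the coefficient of $\xi_{k+1}$ is at least $z^4/2$. The absolute values of the other coefficients sum to $O(z^6)$, uniformly in $k$. Solving the $k$-th equation for $\xi_{k+1}$ thus defines a contraction of $\ell^\infty(\bN)$. Its fixed point is bounded by an absolute constant, since $|F''(1)|\le2z^4$. In particular, $1+\eta_n>0$ for all $n\ge1$ when $r$ is large. We now fix $r$.

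{\it Step 3: the constraint $|P_k|\le\gamma$.} Put $R_k:=P_k-F_k$. We have $|F_k'''(t)|\le2t^{-3}$. Also, $|g(r^n-j)-g(r^n-j-1)|$ is at most $r^{2n}$ and vanishes unless $r^n>j$. Hence $|R_k(j+1)-R_k(j)|\le Cj^{-3}$.

Given $k$ and $j\ge r^2$, choose $t=r^n$ with $n\equiv k\pmod3$ and $r^{-3/2}\le j/t\le r^{3/2}$. Then $P_k=\pm P_n$ and $R_n(t)=0$. By (\ref{eq:quadratic}),
$$
|P_k(j)|\le\gamma-\kappa\frac{(j-t)^2}{t^2}+C'\frac{|j-t|}{t^3}.
$$
As $j-t$ is an integer, the right side is at most $\gamma$ once $t\ge C'/\kappa$. So there is $j_0$ such that $|P_k(j)|\le\gamma$ for all $k$ and all $j\ge j_0$.

{\it Step 4: the certificate.} Put $p_k(j):=(-1)^kP_k(j+j_0)/\gamma$, which depends only on $k$ modulo $3$. Let
$$
\tilde\vc(j):=(-1)^n\gamma^{-1}r^{-3n}(1+\eta_n)\,\ve_n\qquad\mbox{if }j+j_0=r^n,
$$
and $\tilde\vc(j):=\zero$ otherwise. If $j+j_0=r^n$ then $p_n(j)=(-1)^n$, so $\vp$ and $\tilde\vc$ are compatible. Since $(-1)^k\epsilon_{n-k}=(-1)^nM_{kn}$, equation (\ref{eq:D4P}) says that $\Delta^4\vp=-M\tilde\vc$. The interval $(j_0,j_0+m]$ contains at least $\log_rm-C$ powers of $r$. Lemma \ref{lem:realize} completes the proof.
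\end{proof}

With four tasks the certificate no longer needs to cross the cube. It can spiral out of a single vertex and touch a face at every step.

\begin{theorem}\label{thm:four}
Let $d\ge4$. There are matrices $\bA$ arbitrarily close to $I$ such that the following holds. For every $m\ge5$ and $\lambda>0$, some target with at most four centers gives $\nu(f_\lambda)=m$ on $m$ equally spaced points.
\end{theorem}
\begin{proof}
Further tasks may be left uncoupled with zero labels, so let $d=4$ and read task indices modulo $4$. For a large number $R$, let $\varphi$ be the $4$-periodic sequence with
$$
\varphi(0)=\varphi(1)=0,\qquad \varphi(2)=1,\qquad \varphi(3)=\tau:=\frac{4(R-R^{-1})}{R^2+R^{-2}-6}>0.
$$
Then $\Delta^4[R^j\varphi(j)]=R^j\mu(j)$, where $\mu$ is $4$-periodic and
\begin{align*}
\mu(0)&=R^2+R^{-2}-4\tau/R,&\mu(1)&=(R^2+R^{-2})\tau-4R,\\
\mu(2)&=6-4R\tau,&\mu(3)&=6\tau-4/R.
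\end{align*}
The choice of $\tau$ makes $\mu(1)=\mu(3)$, so the matrix $M_{kl}:=\mu(l-k)/\mu(0)$ is symmetric. As $R\to\infty$ we have $R\tau\to4$, and hence $M\to I$. Fix a large $R$ and put $\bA:=M^{1/2}$.

For small $\varepsilon>0$, define on $\bN_m$
$$
p_k(j):=1-\varepsilon R^j\varphi(j-k)\in[-1,1],\qquad \tilde\vc(j):=\varepsilon\mu(0)R^j\ve_j.
$$
These sequences are compatible because $\varphi(0)=0$. Moreover, $\Delta^4p_k(j)=-\varepsilon R^j\mu(j-k)=-(M\tilde\vc(j))_k$. Every $\tilde\vc(j)$ is nonzero, and Lemma \ref{lem:realize} applies.
\end{proof}

\section{A Fixed Target with an Infinite Expansion}\label{sec:fixed}

The targets of Section \ref{sec:examples} depend on the sample. We now fix the target and take $\lambda=m\lambda_0$ with $\lambda_0$ fixed, which amounts to averaging the loss. By Theorems \ref{thm:two} and \ref{thm:three}(b), $\nu(f_\lambda)$ then stays bounded for $d\le3$, whatever the sampling points are. We show that this fails for four tasks.

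A sequence of samples is {\it equidistributed} if $\frac1m\sum_jg(x_j)\to\int_0^1g$ for every $g\in C([0,1])$. Equally spaced points have this property, and independent uniform points have it almost surely.

\begin{lemma}\label{lem:spiral}
There are symmetric $4\times4$ matrices $M$ arbitrarily close to $I$, each with a number $q>1$, such that, with task indices read modulo $4$, the $C^2$ functions
$$
P_k(t):=\frac16\sum_{n\in\bZ}M_{kn}\,q^n(t-2^n)_+^3,\qquad t\in\bR,
$$
are nonnegative and satisfy $P_n(2^n)=0$ for all $n\in\bZ$.
\end{lemma}
\begin{proof}
Let $M_{kl}:=\mu(l-k)$, where $\mu$ is $4$-periodic with
$$
\mu(0)=1,\qquad \mu(\pm1)=\alpha q^{-3},\qquad \mu(2)=-\beta q^{-2}.
$$
Put $\Phi:=P_0$. Then $P_k(t)=(8q)^k\Phi(t/2^k)$ and $\Phi(16t)=(8q)^4\Phi(t)$. So it suffices to arrange that $\Phi(1)=0$ and $\Phi\ge0$ on $[1,16]$.

For $l=1,2,3$ we have
$$
l!\,q^4\,\Phi^{(3-l)}(1)=q^4\sum_{i\ge1}\mu(i)q^{-i}(1-2^{-i})^l.
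$$
This is affine in $(\alpha,\beta)$. As $q\to\infty$, its coefficients tend to those of
$$
\Lambda_l:=\alpha\,(1/2)^l-\beta\,(3/4)^l+(15/16)^l.
$$
The system $\Lambda_2=\Lambda_3=0$ has the unique solution $\alpha=675/256$, $\beta=175/64$, at which $\Lambda_1=105/512>0$. For large $q$ we can therefore choose positive $\alpha,\beta$ near these values so that $\Phi(1)=\Phi'(1)=0$ and $\Phi''(1)>0$. The same relations hold at $16$, and $M\to I$ as $q\to\infty$.

On $(1,2)$ we have $\Phi'''=1+\sum_{i\ge1}\mu(i)q^{-i}>0$ for large $q$. The jumps of $\Phi'''$ at $2$ and $8$ are positive. Hence $\Phi''$ is positive on $[1,4]$ and convex on $[4,16]$. So $[1,16]$ splits into three consecutive intervals on which $\Phi$ is convex, concave and convex. On the outer two, $\Phi\ge0$ because $\Phi$ and $\Phi'$ vanish at $1$ and $16$. On the middle one, $\Phi\ge0$ by concavity.
\end{proof}

\begin{theorem}\label{thm:fixed}
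Let $d\ge4$. There are matrices $\bA$ arbitrarily close to $I$ such that for every $\lambda_0>0$ some target $f^*$ with finitely many centers has the following properties.
\begin{itemize}
\item[(a)] The functional ${\cal E}(f):=\int_0^1\|f-f^*\|_2^2\,dx+\lambda_0\|f\|_{\cB_\bK}$ has a unique minimizer on $\cB_\bK$, and this minimizer has infinitely many centers.
\item[(b)] For every equidistributed sequence of samples, $\nu(f_{m\lambda_0})\to\infty$ as $m\to\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
As before, let $d=4$. Take $M$, $q$ and $P_k$ from Lemma \ref{lem:spiral}, and put $\bA:=M^{1/2}$. Choose a $C^2$ cubic spline $\psi$ with finitely many knots such that $0\le\psi\le1$, $\psi=1$ on $[\frac12,\frac58]$, $\psi\le\frac12$ on $[\frac34,1]$, and $\psi=0$ near $0$ and $1$. Let $Q_k(x):=P_k(x-\frac12)$ on $[0,\frac34]$. Extend $Q_k$ to a $C^2$ function on $[0,1]$ by a cubic spline with finitely many knots that vanishes near $1$.

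For small $\varepsilon>0$, the functions $p_k:=\psi-\varepsilon Q_k$ take values in $[-1,1]$ and have compact support in $X$. They satisfy $p_n(t_n)=1$ at $t_n:=\frac12+2^n$ for $n\le-3$. Define the vector measures
$$
\vc^\infty:=\frac{\lambda_0\varepsilon}2\sum_{n\le-3}q^n\ve_n\,\delta_{t_n},\qquad \vc^*:=\vc^\infty+\frac{\lambda_0}2M^{-1}\vp''''.
$$
All but finitely many atoms cancel in $\vc^*$. Let $T$ be the integral operator with kernel $K$, and put $f^*:=\bA T\vc^*$ and $f^\infty:=\bA T\vc^\infty$. Both belong to $\cB_\bK$. The first has finitely many centers and the second has infinitely many.

Since $\vp$ has compact support, $T^2\vp''''=\vp$. That is, $2MT^2(\vc^*-\vc^\infty)=\lambda_0\vp$. Write $\|\cdot\|$ for the total variation of a vector measure with respect to $\|\cdot\|_1$, and note that $\int\vp^\top d\vc^\infty=\|\vc^\infty\|$. Let $\vb$ be a finite vector measure on $[0,1]$ and $g:=\bA T\vb$. Expanding the square gives
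\begin{equation}\label{eq:gap}
\int_0^1\|g-f^*\|_2^2\,dx+\lambda_0\|\vb\|-{\cal E}(f^\infty)=\int_0^1\|g-f^\infty\|_2^2\,dx+\lambda_0\Big(\|\vb\|-\int\vp^\top d\vb\Big).
\end{equation}
The last term is nonnegative, which proves (a).

Suppose that (b) fails, so that $\nu(f_{m\lambda_0})$ is bounded along a subsequence. We have $\|f_{m\lambda_0}\|_{\cB_\bK}\le\|f^*\|_{\cB_\bK}$. Passing to a further subsequence, the centers and coefficients converge. Thus $f_{m\lambda_0}$ converges uniformly to $g=\bA T\vb$, where $\vb$ is finitely supported in $[0,1]$ and $\|\vb\|\le\liminf\|f_{m\lambda_0}\|_{\cB_\bK}$.

Compare $f_{m\lambda_0}$ with $f^\infty$ in (\ref{eq:network}), divide by $m$, and use equidistribution. In the limit we find that the left side of (\ref{eq:gap}) is at most zero. Hence $g=f^\infty$. This is impossible, because $g'$ has finitely many jumps while $(f^\infty)'$ has infinitely many.
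\end{proof}

In summary, the linear representer theorem holds for $\bK$ with every number of tasks, but it does not by itself give sparsity. With the square loss and noiseless labels, a bound on the number of centers in terms of $s$ alone holds for $d\le2$ and for no larger $d$. We have not determined exactly which coupling matrices admit such a bound when $d\ge3$, nor what happens for the exponential kernels used in the experiments of \cite{LSZ}.

\begin{thebibliography}{99}

\bibitem{ARL12} M. A. \'Alvarez, L. Rosasco, and N. D. Lawrence, Kernels for vector-valued functions: a review, {\it Found. Trends Mach. Learn.} {\bf 4} (2012), 195--266.

\bibitem{BRT09} P. J. Bickel, Y. Ritov, and A. B. Tsybakov, Simultaneous analysis of lasso and Dantzig selector, {\it Ann. Statist.} {\bf 37} (2009), 1705--1732.

\bibitem{Boyer19} C. Boyer, A. Chambolle, Y. De Castro, V. Duval, F. de Gournay, and P. Weiss, On representer theorems and convex regularization, {\it SIAM J. Optim.} {\bf 29} (2019), 1260--1281.

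\bibitem{CZZ19} L. Chen, H. Zhang, and J. Zhang, Vector-valued reproducing kernel Banach spaces with group lasso norms, arXiv:1903.00819.

\bibitem{DP17} V. Duval and G. Peyr\'e, Sparse regularization on thin grids I: the Lasso, {\it Inverse Problems} {\bf 33} (2017), 055008.

\bibitem{EMP05} T. Evgeniou, C. A. Micchelli, and M. Pontil, Learning multiple tasks with kernel methods, {\it J. Mach. Learn. Res.} {\bf 6} (2005), 615--637.

\bibitem{FJ75} S. D. Fisher and J. W. Jerome, Spline solutions to $L^1$ extremal problems in one and several variables, {\it J. Approx. Theory} {\bf 13} (1975), 73--83.

\bibitem{Fuller60} A. T. Fuller, Relay control systems optimized for various performance criteria, in {\it Proceedings of the First IFAC Congress}, Moscow, 1960.

\bibitem{Karlin68} S. Karlin, {\it Total Positivity}, Vol. I, Stanford University Press, Stanford, 1968.

\bibitem{KKBG09} S.-J. Kim, K. Koh, S. Boyd, and D. Gorinevsky, $\ell_1$ trend filtering, {\it SIAM Rev.} {\bf 51} (2009), 339--360.

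\bibitem{LSZ} R. Lin, G. Song, and H. Zhang, Multi-task learning in vector-valued reproducing kernel Banach spaces with the $\ell^1$ norm, arXiv:1901.01036.

\bibitem{MvdG97} E. Mammen and S. van de Geer, Locally adaptive regression splines, {\it Ann. Statist.} {\bf 25} (1997), 387--413.

\bibitem{Robbins80} H. Robbins, Junction phenomena for optimal control with state-variable inequality constraints of third order, {\it J. Optim. Theory Appl.} {\bf 31} (1980), 85--99.

\bibitem{SZH13} G. Song, H. Zhang, and F. J. Hickernell, Reproducing kernel Banach spaces with the $\ell^1$ norm, {\it Appl. Comput. Harmon. Anal.} {\bf 34} (2013), 96--116.

\bibitem{UFW17} M. Unser, J. Fageot, and J. P. Ward, Splines are universal solutions of linear inverse problems with generalized TV regularization, {\it SIAM Rev.} {\bf 59} (2017), 769--793.

\bibitem{WSZ26} T. Wang, G. Song, and H. Zhang, Reproducing kernel (quasi-)Banach spaces with the $\ell^p$ coefficient norms, arXiv:2611.08032.

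\end{thebibliography}

\end{document}
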